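# The Price of Pairing: Tight Limits for Leaderboards That Promote by Significance

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to decide whether a new classifier beats the current leader is a paired significance test. Blum and Hardt based their parameter-free Ladder on such a test and left its validity under adaptive submissions as a heuristic. We determine how much any mechanism of this kind can guarantee.

Consider the 0/1 loss, $n$ holdout points and $k\ge n^2$ submissions. Suppose a mechanism promotes every submission whose paired $t$-statistic is at least $c$, where $\sqrt{\log k}\le c\lesssim n^{1/6}\log^{1/3}k$. Whatever else it does, an analyst can make the true loss of the leader *rise* by $\Omega(\log(k)/c^2)$. A simple randomized rule matches this bound up to a constant factor. The paired test becomes safe at a critical value of $n^{1/6}$, up to logarithms, and not earlier. The best paired leaderboard selects a winner with error $\Theta((\log(k)/n)^{1/3})$. Thus the rate of the original Ladder, which noise improves when the step size is fixed, is optimal for paired tests.

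We also treat mechanisms that need only promote submissions that correct $m$ holdout errors and introduce no new error anywhere in the population. For $m\lesssim n^{1/3}$, the unavoidable rise in loss is then $1/m^2$, up to logarithms.

## 1 Introduction

Strong submissions to a benchmark tend to make the same mistakes. The difference between two scores is therefore known much more precisely than either score. A paired test exploits this by looking only at the examples on which the two classifiers differ.

Blum and Hardt [BH15] proposed two leaderboard mechanisms. The Ladder reports an improvement when it exceeds a fixed step, and has error $O((\log(kn)/n)^{1/3})$ against adaptive analysts. The parameter-free Ladder, used in all their experiments, replaces the fixed step with a paired $t$-test at critical value $1$. They point out that adaptivity and multiple comparisons invalidate this test, and they prove no guarantee for it.

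One might expect a routine repair. If the submissions are fixed in advance, a union bound makes the critical value $O(\sqrt{\log k})$ safe. If the step is fixed, added noise controls adaptivity and improves the error to $\tilde O(n^{-2/5})$ [Har17]. We show that these two benefits cannot be combined. A paired test is sensitive to changes on very small parts of the population. It must therefore make many decisions that each rest on a few holdout points, and such decisions reveal information about those points however they are randomized.

### 1.1 Our Contributions

We measure reliability by the *setback*, the largest amount by which the true loss of a leader exceeds that of an earlier leader.

1. **The exact trade-off.** Among all mechanisms that promote whenever the paired statistic reaches $c$, the optimal expected setback is $\Theta(\log(k)/c^2)$, in the range given in the abstract (Theorems 3.1 and 4.1). The range is tight up to logarithms. Above $n^{1/6}\,\mathrm{polylog}\,k$, our mechanism with high probability promotes only true improvements.

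2. **The exponent $1/3$ is optimal for paired tests.** Suppose a mechanism promotes when the statistic is at least $c$, declines when it is below $c/10$, and behaves arbitrarily in between. For every $c$, its leader can be made worse than the best submission by $\Omega((\log(k)/n)^{1/3})$. This is attained, including the logarithm (Corollary 4.4).

3. **A bound for undisputed improvements.** An organizer might disregard the $t$-statistic altogether. It should still accept a submission that corrects $m$ holdout errors and is nowhere worse than the leader. This alone forces a setback of $\Omega(1/m^2)$ for $m\lesssim n^{1/3}$. Both the bound and the range are tight up to logarithms (Theorems 5.1 and 5.2).

The lower bounds are information-theoretic. As is usual in this area, the analyst knows the distribution but not the sample, and the domain has high dimension. We have not optimized constants.

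### 1.2 Related Work

The closest result is Hardt's lower bound with exponent $1/3$ for *faithful* mechanisms, whose released scores lie within $1/(2\sqrt n)$ of the empirical loss [Har17]. It covers both mechanisms of [BH15]. A little noise escapes it, as Hardt's Shaky Ladder shows. Our bounds assume nothing about released scores and allow any randomization. We borrow Hardt's device of offsetting submissions on a part of the domain that the analyst controls.

Neto et al. [Net16] propose bootstrap variants of the Ladder, and Gniewkowski et al. [GWWK26] evaluate the paired rule experimentally. Sun et al. [SZSW26] make paired promotions valid by dividing an error budget over all decision histories. Our results limit the power of every such scheme. Allouah and Duchi [AD26] prove adaptive lower bounds for leaderboards with many criteria; for a single criterion their bound is the nonadaptive one. Gribelyuk et al. [GLL+26] answer $k$ adaptive queries to a fixed additive error $\alpha$ with a nearly optimal $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. In a paired test, by contrast, the tolerance shrinks with the variance.

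Our attacks use three known tools: one-time pads to hide behavior outside the sample [HU14, SU15], the Beta-prior fingerprinting identity [SU17], and the Tardos score with interactive accusation [Tar08, SU15]. The new step is to run many small fingerprinting games side by side, in such a way that a mechanism can withhold information only by accumulating damage to its leader.

Our upper bounds use leave-one-out divergence [FS18], the monitor argument [BNS+16] and the moment method [DFH+15]. They charge a data point only for positive answers in which it takes part, an idea from [KMS21, CL23]. All the statements we need are proved below.

### 1.3 Preliminaries

The sample $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\mathcal D$ over labeled examples. We write $e_f(z)\in\{0,1\}$ for the loss of a classifier $f$ on $z$. For a function $q$, we write $\mathcal Dq$ and $Sq$ for its population and sample means. The true loss is $R(f)=\mathcal De_f$. Throughout, $n$ exceeds an absolute constant, $k\ge n$, and $L=\ln k$.

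## 2 Leaders and Setbacks

The analyst first submits $f_0$, which becomes the leader $g_0$. In round $t=1,\dots,k$ the analyst submits $f_t$, which may depend on earlier feedback. The mechanism sees $S$ and a full description of $f_t$, and outputs a bit $a_t$. If $a_t=1$, then $f_t$ is *promoted* and $g_t=f_t$. Otherwise $g_t=g_{t-1}$.

Put $d_t=e_{g_{t-1}}-e_{f_t}$. Let $F_t$ count the sample points that the submission fixes ($d_t=1$), and let $H_t$ count those it harms ($d_t=-1$). Let $T_t$ be the paired $t$-statistic of the values $d_t(z_i)$, and let $Z_t=(F_t-H_t)/\sqrt{F_t+H_t}$. Both are zero if $F_t=H_t=0$. Expanding the sample variance gives $T_t=Z_t\sqrt{(n-1)/(n-Z_t^2)}$. Hence $T_t\ge Z_t/\sqrt2$ when $Z_t\ge0$, and for $1\le c\le\sqrt n$,

$$Z_t\ge c\ \Longrightarrow\ T_t\ge c\ \Longrightarrow\ Z_t\ge c/\sqrt2. \tag{1}$$

### 2.1 Reliability and Sensitivity

**Definition 2.1.** The *setback* and the *selection error* of a run are

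$$\mathrm{setback}=\max_{s\le t}\big(R(g_t)-R(g_s)\big),\qquad \mathrm{selerr}=\max_{s\le t}\big(R(g_t)-R(f_s)\big).$$

Clearly $\mathrm{setback}\le\mathrm{selerr}$. Suppose the displayed scores have leaderboard error at most $\alpha$ in the sense of [BH15], and are also within $\alpha$ of the true loss of the displayed leader. Then $\mathrm{selerr}\le2\alpha$. Our lower bounds therefore apply to $\alpha$ as well.

**Definition 2.2.** A mechanism is *$c$-sensitive* if, for every distribution and analyst, with probability at least $0.9$ it promotes all submissions with $T_t\ge c$. It is *$c$-paired* if, in addition, with probability at least $0.9$ it promotes none with $T_t<c/10$.

For the 0/1 loss, the parameter-free Ladder promotes exactly when $T_t>1$. It is $c$-sensitive for every $c>1$.

### 2.2 Blind Mechanisms

We describe our attacks in an *ideal game*. An individual $\omega$ consists of a *position* and *coins* $U_1,\dots,U_k$, all independent and uniform in $[0,1)$. The analyst submits loss functions $e_t(\omega)\in\{0,1\}$ directly, and the true loss is $\mathbb E_\omega e_t(\omega)$. The sample consists of $n$ independent individuals. The mechanism is *blind*: it sees only their losses in each round. The following reduction is that of [HU14, SU15].

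**Lemma 2.3.** Fix $\delta>0$, a mechanism and an analyst for the ideal game. There are a blind mechanism and a random choice of distribution and real analyst for which the two games can be coupled as follows. With probability at least $1-\delta$, the sample losses and the decisions agree, and all true losses agree to within $\delta$. Moreover, $e_t\le e_s$ implies $e_{f_t}\le e_{f_s}$ on the support of $\mathcal D$.

*Proof.* Draw individuals $\omega^1,\dots,\omega^N$ and uniform keys $v^1,\dots,v^N\in\{0,1\}^{\{0,\dots,k\}}$. Let $\mathcal D$ be uniform on the inputs $(j,v^j)$, all labeled $0$. In place of $e_t$, the real analyst submits

$$f_t(j,v)=v_t\oplus\big(v^j_t\oplus e_t(\omega^j)\big).$$

Its loss on $(j,v^j)$ is $e_t(\omega^j)$, which proves the last assertion.

The sampled indices are distinct except with probability $n^2/N$. Condition on distinct indices. For unsampled $j$, the bit in parentheses is uniform and independent of all individuals and all earlier messages. A blind mechanism can therefore simulate the real one by generating these bits, the indices and the sampled keys itself. It also follows that $e_0,\dots,e_k$ are independent of the $N-n$ unsampled individuals. For large $N$, Hoeffding's inequality and a union bound give the claim about true losses. ∎

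Whenever an event has some probability over the random distribution and analyst, averaging gives a fixed pair for which it has at least that probability.

## 3 The Soft Ladder Mechanism

A *soft rule* is specified by a function $u(F,H)$ and promotes with probability $1/(1+e^{-u(F_t,H_t)})$. It has *influence* $\varepsilon$ if changing $F$ or $H$ by one changes $u$ by at most $\varepsilon$. A soft rule can be run on a sample of any size.

Call a run *regular* if it promotes whenever $u\ge3L$ and never when $u\le-3L$. A run is regular with probability at least $1-k^{-2}$. In upper bounds we condition on the analyst's coins, so that the *history* $(a_1,\dots,a_{t-1})$ determines $d_t$.

> **Input:** Sample $S$, critical value $c$, number of rounds $k$.
>
> **For each** round $t=1,\dots,k$:
> 1. Receive $f_t$ and compute $\tilde Z_t=(F_t-H_t)/\sqrt{F_t+H_t+c^2}$.
> 2. Set $u=30L\,(\tilde Z_t/c-0.3)$.
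> 3. Promote $f_t$ with probability $1/(1+e^{-u})$.

*Figure 1: The Soft Ladder.*

**Theorem 3.1.** For $1\le c\le\sqrt n$, the Soft Ladder is $c$-paired and satisfies

$$\mathbb E[\mathrm{selerr}]=O\Big(\frac{\log k}{c^2}+\frac c{\sqrt n}\Big).$$

If $c\ge Cn^{1/6}\log^{4/3}k$ for a suitable constant $C$, then the probability that it ever promotes a submission with $R(f_t)\ge R(g_{t-1})$ is $O(\sqrt n\log(k)/c^3)$.

The proof uses two lemmas about soft rules. The first says that the information released is controlled by the promotions alone.

**Lemma 3.2.** Let $Q,Q'$ be laws of $(a_1,\dots,a_k)$ whose conditional log-odds in round $t$ differ by $\delta_t$, a function of the history. Let $\gamma\ge1$ and suppose that $\gamma|\delta_t|\le1/2$ always. Along a history, put $V=\sum_ta_t\delta_t^2$.

(a) If $\gamma=2$, then $\mathrm{KL}(Q\|Q')\le4\,\mathbb E_QV$.

(b) Let $\mathcal H$ be a prefix-free set of histories on which $V\le\gamma^{-2}$, and let $\varphi\colon\mathcal H\to[0,K]$. Then $\sum_{\mathcal H}Q\varphi\le2\sum_{\mathcal H}Q'\varphi+2^{3-\gamma}K$.

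*Proof.* Let $\Lambda=Q/Q'$ be the likelihood ratio of a history. We claim that $\Lambda^\gamma e^{-\gamma^2V}$ is a supermartingale under $Q'$. If $Q'$ promotes with conditional probability $p$, the expected one-step factor is

$$\frac{1-p+pe^{\gamma\delta_t-\gamma^2\delta_t^2}}{(1-p+pe^{\delta_t})^\gamma}.$$

The numerator is at most $1+p\gamma\delta_t$, because $e^{x-x^2}\le1+x$ for $x\ge-1/2$. The denominator is at least $e^{p\gamma\delta_t}$ by convexity. This proves the claim.

For (a), we obtain $\mathbb E_Q[\Lambda e^{-4V}]\le1$ and apply Jensen's inequality. For (b), optional stopping gives $\sum_{\mathcal H}Q'\Lambda^\gamma\le e$. The histories in $\mathcal H$ with $\Lambda>2$ therefore have $Q$-mass at most $2^{1-\gamma}e\le2^{3-\gamma}$. On the others, $Q\le2Q'$. ∎

For a soft rule with influence $\varepsilon$, fix

$$r=\lceil6L\rceil,\qquad\gamma=3+r\log_2(2k),\qquad\tau=\lfloor(\gamma r\varepsilon)^{-2}\rfloor. \tag{2}$$

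Call a point of the domain *fresh* in round $t$ if fewer than $\tau$ earlier promotions changed the leader's loss on it. On fresh points, sample counts are correct up to a factor of two and an additive $O(L)$.

**Lemma 3.3.** Suppose $\tau\ge4$. With probability at least $1-k^{-2}$, the following holds for every $t$ and both signs. Let $A$ be the set of fresh points where $d_t$ has the given sign. Let $N$ be the number of sample points in $A$, and let $\nu=n\mathcal D(A)$. Then

$$\nu\le2N+2r\qquad\text{and}\qquad N\le2\nu+2r.$$

*Proof.* Fix $t$ and the sign. Consider two samples that differ by the addition of $r$ points $z'_1,\dots,z'_r$. In round $s$ their log-odds differ by at most $\varepsilon\sum_j|d_s(z'_j)|\le1/(2\gamma)$. On histories of length $t-1$ for which all $z'_j$ lie in $A$, Cauchy–Schwarz gives $V\le r^2\varepsilon^2\tau\le\gamma^{-2}$. Lemma 3.2(b) thus applies, in either direction, to any $\varphi\in[0,n^r]$ supported on these histories. Its additive term is at most $2^{-r}$.

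For the first inequality, draw the $z'_j$ independently from $\mathcal D$. Let $\varphi=(n/\nu)^r$ if $\nu>2N+2r$ and all $z'_j\in A$, and let $\varphi=0$ otherwise. When the rule runs on $S$, we have $\mathbb E\varphi=\Pr\{\nu>2N+2r\}$. Now run it on the enlarged sample. If $\varphi\ne0$, at most $\nu/2$ of the $n+r$ points lie in $A$. Given the history and the unordered enlarged sample, the added points form a uniformly random $r$-subset. Hence $\mathbb E\varphi\le2^{-r}$ in this run, and the first inequality fails with probability at most $3\cdot2^{-r}$.

For the second, we may assume $n\ge r$. Let $\varphi=(n/(\nu+r/2))^r$ if the last $r$ points of $S$ lie in $A$, and let $\varphi=0$ otherwise. If $N>2\nu+2r$, a random $r$-subset of $S$ lies in $A$ with probability at least $((2\nu+r)/n)^r$. So $\mathbb E\varphi\ge2^r\Pr\{N>2\nu+2r\}$. When the rule runs without those $r$ points, they are independent of $A$, and $\mathbb E\varphi\le1$. The failure probability is again at most $3\cdot2^{-r}$.

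Finally, $12k\,2^{-r}\le k^{-2}$. ∎

*Proof of Theorem 3.1.* Write $B_t=F_t+H_t$. If $T_t\ge c$, then (1) gives $B_t\ge Z_t^2\ge c^2/2$, so $\tilde Z_t\ge Z_t/\sqrt3\ge0.4c$. A regular run promotes such a submission. Conversely, a promotion in a regular run has $\tilde Z_t>0.2c$, and hence $T_t\ge c/10$. So the mechanism is $c$-paired.

Such a promotion also has $F_t-H_t>c^2/5$. A regular run therefore makes at most $5n/c^2$ promotions, and the expected number of promotions is at most $6n/c^2$.

Removing a sample point with $d_t\ne0$ changes $\tilde Z_t$ by at most

$$b^{-1/2}+B_t\big(b^{-1/2}-(b+1)^{-1/2}\big)\le1.5\,b^{-1/2},\qquad\text{where } b=B_t+c^2-1\ge\max\{B_t,c^2\}.$$

The rule thus has influence $\varepsilon=45L/c^2$. Moreover, if $\delta_{t,i}$ is the change in $u$ on removing $z_i$, then $\sum_i\delta_{t,i}^2\le(45L/c)^2$. We may assume $\varepsilon\le1/4$, since otherwise the first bound is trivial and the second does not apply.

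**Claim 3.4.** Let $q$ be a bounded function determined by $(a_1,\dots,a_k)$, with $\mathcal Dq^2\le1$ always. Then

$$|\mathbb E[Sq-\mathcal Dq]|=O(L/c^2)\cdot\sqrt{1+\mathbb E\,Sq^2}.$$

*Proof.* Let $Q$ be the joint law of $S$ and the decisions. Let $Q_i$ be their joint law when the rule ignores $z_i$. By Lemma 3.2(a),

$$\frac1n\sum_i\mathrm{KL}(Q\|Q_i)\le\frac4n\cdot\frac{6n}{c^2}\cdot\Big(\frac{45L}c\Big)^2=O(L^2/c^4).$$

Under $Q_i$, the variable $y_i=q(z_i)-\mathcal Dq$ has mean zero and second moment at most one. By Cauchy–Schwarz and the inequality $\int(\sqrt{dQ}-\sqrt{dQ_i})^2\le\mathrm{KL}(Q\|Q_i)$,

$$|\mathbb E_Qy_i|\le\sqrt{\mathrm{KL}(Q\|Q_i)\,\big(2\,\mathbb E_Qy_i^2+2\big)}.$$

Average over $i$, apply Cauchy–Schwarz again, and use $y_i^2\le2q(z_i)^2+2$. ∎

Choose $s\le t$ attaining the selection error, and put $q=e_{g_t}-e_{f_s}$. In a regular run the leader's empirical loss never increases, and a declined submission has $F_s-H_s<0.4c\sqrt{n+c^2}\le c\sqrt n$. Hence $Sq\le c/\sqrt n$ in a regular run. Since $\mathrm{selerr}=\mathcal Dq$ and $|q|\le1$, the claim gives the first bound.

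Now let $c\ge Cn^{1/6}L^{4/3}$. For large $C$, (2) gives $\tau=\Theta(c^4/L^8)>5n/c^2$ and $c^2\ge4r$. In a regular run all points then stay fresh. Put $\nu_t=n\,\mathcal Dd_t^2$. By Lemma 3.3, except with probability $2k^{-2}$ the run is regular and

$$\tfrac12(\nu_t+c^2)\le B_t+c^2\le2(\nu_t+c^2)\quad\text{for all }t. \tag{3}$$

Let $\rho$ be the probability that some promotion has $\mathcal Dd_t\le0$. For the first such $t$, set $q=d_t\sqrt{n/(\nu_t+c^2)}$. If there is none, set $q=0$. Then $\mathcal Dq\le0$, $\mathcal Dq^2\le1$ and $|q|\le\sqrt n$. In a regular run satisfying (3), we have $Sq^2\le2$, and also $Sq\ge c/(8\sqrt n)$ if such a $t$ exists. Thus $\mathbb E\,Sq^2\le3$, and Claim 3.4 yields

$$(\rho-2k^{-2})\frac c{8\sqrt n}-2k^{-2}\sqrt n\le O(L/c^2).$$

Since $k\ge n\ge c^2$, this gives $\rho=O(\sqrt nL/c^3)$. ∎

To display scores as well, one can run the original Ladder on a second, independent sample. Each mechanism is then part of the analyst from the other's point of view, so both guarantees persist.

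## 4 The resampling attack

We now show that no $c$-sensitive mechanism does better. Put

$$c^*=10^{-3}\,n^{1/6}L^{1/3}.$$

For $c\le c^*$, the first term in Theorem 3.1 dominates the second.

**Theorem 4.1.** Let $k\ge n^2$ and $\sqrt L\le c\le c^*$. For every mechanism there are a distribution and an analyst such that, with probability at least $0.9$, either the mechanism declines a submission with $T_t\ge c$, or

$$\mathrm{setback}\ge\Omega\Big(\frac{\log k}{c^2}\Big).$$

The analyst visits many small regions. In each one it redraws the leader's errors at a secret random rate until a redraw is promoted. Most redraws are bad. If the mechanism promotes bad ones, the leader deteriorates at once. If it waits for good ones, it necessarily favors those that were lucky on the sample, by about $\log k$ points per region. The analyst then uses the accumulated luck to conceal a real increase in loss.

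*Proof.* We work in the ideal game. Set

$$J=\Big\lfloor\frac n{10^4c^2}\Big\rfloor,\qquad\lambda=\frac L{10},\qquad\beta=\frac{J\lambda}{20n}.$$

The hypotheses give $c^3\le10^{-9}\sqrt nL$ and $L\le c^2$, so $c\le10^{-9}\sqrt n$. Therefore $J\ge1$ and

$$\frac L{4\cdot10^6c^2}\le\beta\le\frac1{16},\qquad\beta\sqrt n\ge11c. \tag{4}$$

Call the positions in $[0,1/4)$ the *pool* and the rest the *reserve*. Divide the pool into equal intervals $W_1,\dots,W_J$. Fix an interval $I$ of length $\beta$ in the reserve. The initial leader errs exactly on the reserve and on the left half of each $W_j$. The attack has three steps.

1. For $j=1,\dots,J$, repeat the following *probe* until one is promoted. Draw $p$ with density $\lambda p^{\lambda-1}$ on $[0,1]$. Submit the loss function that equals $\mathbf 1\{U_t<p\}$ on $W_j$, where $t$ is the current round, and equals the leader's loss elsewhere. Abort if $\lfloor\sqrt k\rfloor$ probes of one region are declined. Let $p_j$ be the promoted rate, and let $h$ be the leader after the last region.
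2. Submit $h'$, which has loss $\mathbf 1\{U_t<p_j\}$ on each $W_j$, using the new round's coin, and no errors on the reserve.
3. Submit $h''$, which agrees with $h$ on the pool and, within the reserve, errs exactly on $I$.

This takes at most $J\sqrt k+2\le k$ rounds. Writing $\bar p$ for the average of the $p_j$, we have

$$R(h)-R(g_0)=\tfrac14\big(\bar p-\tfrac12\big),\qquad R(h'')-R(h')=\beta. \tag{5}$$

Let $s_j$ be the number of sample points in $W_j$. Call the run *compliant* if every submission with $T_t\ge c$ is promoted.

**Claim 4.2.** Outside an event of probability $o(1)$, a compliant run does not abort, and it promotes $h'$.

*Proof.* Let $w=n/(4J)\ge2500c^2\ge2500L$. By Chernoff's bound, with probability $1-o(1)$ every half of every region contains between $0.45w$ and $0.55w$ sample points. Condition on positions with this property.

A probe with at most $s_j/4$ sample errors in $W_j$ has $F_t-H_t\ge0.175w$ and $F_t+H_t\le1.1w$. Hence $Z_t\ge\sqrt w/6\ge c$, and by (1) a compliant run promotes it. We have $\Pr\{p\le1/8\}=8^{-\lambda}\ge k^{-0.21}$. By Markov's inequality, each probe is of this kind with conditional probability at least $k^{-0.21}/2$. The probability that some region sees $\lfloor\sqrt k\rfloor$ probes, none of this kind, is at most $J\exp(-\lfloor\sqrt k\rfloor k^{-0.21}/2)=o(1)$.

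The pool contains at most $n/3$ sample points. So $h'$ has $F_t-H_t\ge n/3$, and $Z_t\ge\sqrt n/3\ge c$. ∎

Let $X_j$ be the number of sample errors of $h$ in $W_j$.

**Claim 4.3.** For every blind mechanism, outside an event of probability $0.01$, a run that does not abort satisfies

$$\sum_j(s_jp_j-X_j)\ge J\big(\lambda-(\lambda+1)\bar p\big)-10\sqrt n.$$

*Proof.* Consider a probe of $W_j$ in round $t$, with rate $p$ and with $X$ sample errors in $W_j$. Condition on the positions, the mechanism's coins, all earlier rounds and the sample losses of this probe. These determine $a_t$. The conditional law of $p$ is $\mathrm{Beta}(X+\lambda,\,s_j-X+1)$. Hence

$$Y_t=(s_j+\lambda+1)\,p-X-\lambda$$

has conditional mean zero and conditional variance at most $(s_j+\lambda+1)/4$.

It follows that $Y=\sum_ta_tY_t$, summed over all probes, is a sum of martingale differences. At most one probe per region is promoted, so $\mathbb EY^2\le(n+J(\lambda+1))/4\le n$. By Chebyshev's inequality, $Y\ge-10\sqrt n$ with probability at least $0.99$. If the run does not abort, then $Y=\sum_j(s_jp_j-X_j)-J(\lambda-(\lambda+1)\bar p)$. ∎

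We use Chebyshev's inequality twice more. Outside an event of probability $0.02$, the submission $h'$ has at least $\sum_js_jp_j-10\sqrt n$ sample errors, and $I$ contains at most $n\beta+10\sqrt n$ sample points.

Consider a compliant run outside all these exceptional events. If $\bar p\ge3/4$, the setback is at least $1/16\ge\beta$ by (5). Otherwise $\lambda-(\lambda+1)\bar p\ge(\lambda-3)/4\ge\lambda/5$, as $k$ is large. The comparison of $h''$ with the leader $h'$ then has

$$F_t-H_t\ge\frac{J\lambda}5-n\beta-30\sqrt n=3n\beta-30\sqrt n\ge c\sqrt n,$$

by (4). So $Z_t\ge c$ and $h''$ is promoted. By (5), the setback is again at least $\beta$.

The exceptional events have total probability $0.03+o(1)$. Lemma 2.3 with $\delta=\beta/4$ transfers the result to the real game, with setback at least $\beta/2$. ∎

Taking $k=n^2$ and $c=\sqrt L$ shows that the parameter-free Ladder can be made to suffer a setback that does not tend to zero with $n$. The same is true after a Bonferroni correction. Optimizing over the critical value gives the following.

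**Corollary 4.4.** Let $k\ge n^2$ and $\ln k\le10^{-18}n$. The minimum worst-case expected selection error, over all $c\ge1$ and all $c$-paired mechanisms, is

$$\Theta\Big(\Big(\frac{\log k}n\Big)^{1/3}\Big).$$

*Proof.* The assumption gives $\sqrt L\le c^*\le\sqrt n$. Both $L/(c^*)^2$ and $c^*/\sqrt n$ have the stated order. The upper bound is Theorem 3.1 with $c=c^*$.

If $c\le c^*$, a $c$-paired mechanism is $c^*$-sensitive, and Theorem 4.1 gives the lower bound. If $c>c^*$, let the label be $1$ with probability $1/2+c^*/(100\sqrt n)$, and submit $f_0\equiv0$ and $f_1\equiv1$. Then $Z_1$ has mean $c^*/50$ and variance at most one. With probability at least $0.9$ we have $Z_1<c^*/15$, and so $T_1<c^*/10$ by (1). Thus $f_1$ is declined with probability at least $0.8$, in which case $\mathrm{selerr}\ge c^*/(50\sqrt n)$. ∎

## 5 Clean fixes

The last submission of the resampling attack looks significant but is harmful, so an organizer could respond by overruling the test. We now require promotion only of submissions that are improvements in every sense.

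Call $f_t$ a *clean $m$-fix* if $d_t\ge0$ on the support of $\mathcal D$, $F_t\ge m$ and $\mathcal Dd_t\ge m/n$.

**Theorem 5.1.** Let $1\le m\le n$, and consider the soft rule with

$$u=12L\Big(\frac{F-4H}m-\frac34\Big).$$

With probability at least $1-k^{-2}$, it promotes every submission with $F_t\ge4H_t+m$, and in particular every clean $m$-fix. It satisfies $\mathbb E[\mathrm{setback}]=O(\log^8(k)/m^2)$. If $m\ge Cn^{1/3}\log^{8/3}k$ for a suitable constant $C$, the setback is zero with probability at least $1-2k^{-2}$.

*Proof.* The first assertion holds in every regular run. The rule has influence $48L/m$. We may assume $\tau\ge4$ in (2), since otherwise the bound is trivial. Then $\tau=\Theta(m^2/L^8)$ and $m\ge12r$.

A promotion in a regular run has $F_t-4H_t>m/2$, so $F_t+H_t\le2(F_t-H_t)$. The quantities $F_t-H_t$ sum to at most $n$ over all promotions. Let $W$ be the set of points whose loss is changed by at least $\tau$ promotions. In a regular run, at most a $2/\tau$ fraction of the sample therefore lies in $W$. This holds for any sample size.

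To bound $\mathcal D(W)$, draw an additional point $z'$. Apply Lemma 3.2(b) to the histories that end with the $\tau$-th promotion changing the loss at $z'$, comparing the runs with and without $z'$. By exchangeability in the enlarged sample,

$$\mathbb E\,\mathcal D(W)\le2(2/\tau+k^{-2})+2^{3-\gamma}=O(1/\tau).$$

Now consider a regular run in which the conclusion of Lemma 3.3 holds. For a promotion, write $d_t=d_t^\circ+d_t^\bullet$, where $d_t^\circ$ is the restriction of $d_t$ to fresh points. Split $F_t$ and $H_t$ in the same way. Since $F_t-4H_t>6r$,

$$-n\,\mathcal Dd_t^\circ\le2H_t^\circ-\tfrac12F_t^\circ+3r\le\tfrac12F_t^\bullet-2H_t^\bullet\le\tfrac n2\,Sd_t^\bullet.$$

The promotion thus raises the true loss by at most $\frac12Sd_t^\bullet-\mathcal Dd_t^\bullet$.

A point that stops being fresh never becomes fresh again. So the sum of $d_t^\bullet(z)$ over the promotions in any interval of rounds telescopes, and has absolute value at most $\mathbf 1_W(z)$. Consequently

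$$\mathrm{setback}\le\tfrac12S\mathbf 1_W+\mathcal D(W)\le1/\tau+\mathcal D(W).$$

The excluded runs contribute at most $2k^{-2}$ to the expectation, which proves the bound. Finally, a regular run has at most $2n/m$ promotions. If $m\ge Cn^{1/3}L^{8/3}$, this is less than $\tau$, and $W$ is empty. ∎

### 5.1 A lower bound for clean fixes

**Theorem 5.2.** There is a constant $\kappa>0$ for which the following holds whenever $1\le m\le\kappa n^{1/3}$. For every mechanism there are a distribution and an analyst using at most $n$ rounds such that, with probability at least $0.9$, either the mechanism declines a clean $m$-fix, or

$$\mathrm{setback}\ge\Omega(1/m^2).$$

The analyst again uses small regions, but now returns to each one about $m^2$ times. Over that many visits, the $O(m)$ sample points in a region cannot keep distinguishing harmless probes from harmful ones.

*Proof.* We work in the ideal game. We choose a large constant $C$, then a large constant $m_0$, and then $\kappa$. Replacing $m$ by $\max\{m,m_0\}$ affects only constants, so assume $m\ge m_0$. Set

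$$b=\frac{2m}n,\qquad M=\lceil Cm^2\rceil,\qquad J=\Big\lfloor\frac1{4Mb}\Big\rfloor.$$

For small $\kappa$ we have $J\ge1$, so $Jb\ge1/(8M)$. Take disjoint *regions* $W_1,\dots,W_J$ of length $24b$, and a further $M(J+1)$ disjoint *blocks* of length $b$, one for each round. Each family has total length at most $1/2$. In particular, there are at most $n$ rounds.

The initial leader errs exactly on the blocks. Every individual in a region has a *score*, initially zero. The individual is *retired* once its score exceeds $40\sqrt M$.

The analyst makes $M$ *sweeps*, each consisting of one probe of every region followed by a reset. Every submission is obtained from the current leader by correcting that round's block and making one further change.

1. **Probe of $W_j$.** Choose one of three types uniformly at random. A *null* probe has $p=0$. A *full* probe has $p=1$. A *mixed* probe draws $p$ with density $1/(\pi\sqrt{p(1-p)})$. In $W_j$, give retired individuals loss $0$ and all others loss $x=\mathbf 1\{U_t<p\}$. After a mixed probe, add $a_t(p-x)/\sqrt{p(1-p)}$ to the score of each unretired individual in $W_j$.
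2. **Reset.** Set the loss to zero in all regions.

Let $A_0$ and $A_1$ be the numbers of promoted null and full probes.

**Claim 5.3.** With probability at least $0.99$, we have $A_0-A_1\le MJ/12$.

*Proof.* Condition on the positions and on everything before a probe. Let $s$ be the number of unretired sample points in the region, and let $\alpha(p)$ be the probability of promotion given $p$. The mechanism sees $p$ only through $s$ independent Bernoulli$(p)$ losses $x_i$. Differentiating their law gives

$$\mathbb E\Big[a_t\sum_i(x_i-p)\,\Big|\,p\Big]=p(1-p)\,\alpha'(p).$$

Let $G_t$ be the total score added to sample points in this round. Integrating against the density of $p$ gives $\mathbb E[G_t\mid\text{mixed}]=(\alpha(0)-\alpha(1))/\pi$. Therefore

$$\xi_t=\pi G_t-a_t\mathbf 1\{\text{null}\}+a_t\mathbf 1\{\text{full}\}$$

has conditional mean zero and conditional second moment at most $\pi^2s+1$. Since $\mathbb Es\le48m$, we obtain $\mathbb E|\sum_t\xi_t|=O(\sqrt{MJm})$.

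The final score of a sample point is at most $40\sqrt M$ plus its largest absolute increment. Given its position, it has at most $M$ increments, each with second moment at most one. The positive part of its final score thus has expectation at most $41\sqrt M$. It follows that $\mathbb E(\sum_tG_t)^+\le48mJ\cdot41\sqrt M$.

Since $A_0-A_1=\pi\sum_tG_t-\sum_t\xi_t$, we conclude that

$$\mathbb E(A_0-A_1)^+=O(mJ\sqrt M)=O(MJ/\sqrt C).$$

For large $C$, Markov's inequality proves the claim. ∎

**Claim 5.4.** With probability at least $0.99$, the retired individuals have total mass at most $2Jb$.

*Proof.* Take an individual in one of the regions, drawn independently of the game. Given all rates and decisions, its score is a martingale with variance at most $M$, stopped at retirement. By Chebyshev's inequality, it retires with probability at most $1/1600$. The regions have total mass $24Jb$, and Markov's inequality completes the proof. ∎

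Call a block *thin* if it contains fewer than $m$ sample points. By Chernoff's bound this has probability at most $e^{-m/4}$. For large $m_0$, each of the following holds with probability at least $0.99$:

- no reset has a thin block;
- at most $MJ/20$ probes have thin blocks;
- at least $0.3MJ$ probes are null.

Suppose that these three events and the conclusions of both claims hold, and that all clean $m$-fixes are promoted. A reset or a null probe is a clean $m$-fix unless its block is thin. So all resets are promoted, and $A_0\ge MJ/4$. By Claim 5.3, $A_1\ge MJ/6$. Hence some sweep contains at least $J/6$ promoted full probes.

At the start of that sweep, the leader has no errors in the regions. After its last probe, the leader errs there on mass at least $(J/6)\cdot24b-2Jb=2Jb$. The blocks corrected in between have mass at most $Jb$. The setback is therefore at least $Jb\ge1/(8M)$.

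The exceptional events have total probability at most $0.05$. Apply Lemma 2.3 with $\delta=b/4$. The clean fixes above retain a true gain of at least $b/2=m/n$, and the setback is at least $1/(16M)$. ∎

A clean $m$-fix is an improvement of at least $\sqrt m$ standard errors, both on the sample and in the population. Taking $m=\kappa n^{1/3}$, we see that every mechanism can be made either to promote a worse classifier or to decline a true improvement of $\Omega(n^{1/6})$ standard errors.

## 6 Conclusion

The significance test in the parameter-free Ladder can be made rigorous, at a cost that is now known. A critical value $c$ below $n^{1/6}$ permits setbacks of order $\min\{1,\log(k)/c^2\}$. No critical value and no randomization gives a paired leaderboard a selection error of smaller order than $(\log(k)/n)^{1/3}$. Counting new errors more heavily than corrections helps. At the same sensitivity to clean fixes, $m=c^2$, it reduces the setback from $1/m$ to $1/m^2$ up to logarithms, and no rule does better.

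Two questions remain. One is the exact power of $\log k$ in the trade-off for clean fixes. The other is whether the lower bounds persist on domains of dimension polylogarithmic in $n$, where a mechanism with unlimited time may learn from the descriptions of the classifiers.
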